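# The Price of Depth in the Strong Lottery Ticket Hypothesis for Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis (SLTH) states that a large enough random network has a subnetwork that approximates a given target. For fully-connected targets whose weight matrices have norm at most one, a width logarithmic in the depth suffices. For transformers with $B$ blocks and no normalization layers, the known bound grows like $B^2$. We show that this growth is unavoidable for arbitrary targets and avoidable for typical ones. With $H$ heads, embedding and head dimension $d$, input norm $\alpha$ and uniform error $\epsilon$, the optimal width is $\Theta(d(B^2\log(2H)+B\log\alpha+\log(1/\epsilon)))$. The quadratic lower bound survives on a finite vocabulary, and even for the mean error on a small dataset. However, if the target weights carry inverse-polynomial noise, then width $\tilde O(dB)$ gives small mean error on any distribution of polynomially long inputs. This bound is optimal up to a logarithmic factor.

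## 1 Introduction

A random network can contain subnetworks that perform well without training (Ramanujan et al. 2020). These subnetworks are called *strong lottery tickets* (SLTs). The theory of the *strong lottery ticket hypothesis* (SLTH) asks how wide a random *source* network must be so that pruning it can approximate a *target* network.

For fully-connected networks, depth costs little. Improving on Malach et al. (2020), Pensia et al. (2020) showed that source width $O(d\log(dB/\epsilon))$ suffices for targets of width $d$ and depth $B$ whose matrices have norm at most one. Their lower bound is tight only at constant depth, and they left deeper networks open.

Otsuka et al. (2025) extended the SLTH to attention, and then to transformers without normalization layers. One attention layer needs only logarithmic overparameterization. For $B$ blocks, however, their width is quadratic in $B$, although every target matrix still has norm at most one. The reason is that the residual stream can grow geometrically, and the Lipschitz constant of attention grows with it. The product of the blockwise constants is then $e^{\Theta(B^2)}$. Such products are often very pessimistic, so we ask: *does an SLT for a deep transformer really need width quadratic in the depth?*

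The answer is yes for some targets and no for most.

**Theorem 1 (informal).** *Fix the number of heads and the error. For deep targets with embedding and head dimension $d$, the optimal source width is $\Theta(dB^2)$. If the target weights carry inverse-polynomial noise, and the error is averaged over a distribution of inputs of length $T$, the optimal width lies between $\Omega(dB)$ and $O(dB\log(BTd))$.*

| Targets | Error | Sufficient width | Necessary width |
|---|---|---|---|
| Arbitrary (Otsuka et al. 2025) | uniform | $O(dB^2\log(2Hd))$ | not studied |
| Arbitrary (Theorem 3) | uniform | $O(dB^2\log(2H))$ | $\Omega(dB^2\log(2H))$ |
| Arbitrary (Theorems 3, 8) | mean | $O(dB^2\log(2H))$ | $\Omega(dB^2\log(2H))$ |
| Noisy (Theorems 6, 8) | mean | $O(dB\log(BHTd))$ | $\Omega(dB)$ |

*Table 1: Source widths for head dimension $d$, input norm $\sqrt d$, small constant error and $B\ge C\log(Hd)$.*

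The idea behind the quadratic lower bound is to make every stored weight matter to $\Omega(B^2)$ digits. The target first grows one part of the residual stream to size $R=2^{\Omega(B)}$. It then retrieves a stored number and subtracts a threshold given in the input. Finally, each of $\Omega(B)$ attention layers magnifies the difference by a factor $R$.

The idea behind the upper bound is to use total variation in place of the Lipschitz constant. As a function of one weight, the output can have slope $e^{\Theta(B^2)}$, but it is close to a rational function of degree only $e^{\tilde O(B)}$. It can therefore change sharply only on a very small set of weight values, and a noisy weight misses that set.

We make three contributions:

- We determine the optimal width for arbitrary targets with full-dimensional heads, up to a universal constant. The lower bound applies to any source architecture and initialization.
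- We prove that nearly linear width suffices for noisy targets, with one ticket that does not depend on the input distribution.
- We show that this bound is nearly optimal, and that the quadratic cost returns as the noise vanishes.

**Notation:** Vectors are columns, and $\|\cdot\|$ is the Euclidean or spectral norm. For a sequence $X=(x_1,\dots,x_T)$ we put $\|X\|=\max_i\|x_i\|$. We write $y^\pm=\mathrm{ReLU}(\pm y)$. The letters $c,C$ denote positive universal constants that may change between occurrences. The degree of a rational function is the larger of the degrees of its reduced numerator and denominator.

## 2 Preliminaries

This section recalls the subset-sum tool and fixes the architecture.

### 2.1 Strong Lottery Ticket Hypothesis

Our upper bounds use the following form of the random subset-sum theorem.

**Lemma 2** (Lueker 1998, Corollary 3.3; Pensia et al. 2020, proof of Lemma 1). *Let $0<\eta\le1/2$ and $m\ge C\log(1/\eta)$. Let $u_1,v_1,\dots,u_m,v_m$ be independent and uniform on $[-1,1]$. With probability at least $1-\eta$, every point of $[-2,2]$ is within $\eta$ of a subset sum of the numbers $u_kv_k^+$.*

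Pensia et al. use the interval $[0,1]$. Symmetry and splitting the sample in two give $[-2,2]$.

### 2.2 Transformers Without Normalization Layers

Following Otsuka et al. (2025), we merge the query and key projections of head $h$, including the scaling factor, into $A_h\in\mathbb R^{d\times d}$. We merge its value and output projections into $V_h\in\mathbb R^{d\times d}$. A block maps $X$ to $X'$ by

$$
p^h_{i\cdot}=\operatorname{softmax}_k\big(x_i^\top A_hx_k\big),\qquad
y_i=x_i+\sum_{h=1}^HV_h\sum_kp^h_{ik}x_k,\qquad
x_i'=y_i+U(Sy_i)^+ .
$$

A *network* is a composition of $B\ge2$ blocks, each with its own matrices. It is *$K$-bounded* if every $A_h,V_h,U,S$ has norm at most $K$.

The softmax runs over the nonempty set of tokens that token $i$ may attend to. Our upper bounds hold for every such attention mask. Our lower bounds use unmasked attention unless stated otherwise.

## 3 The Price of Depth for Transformers

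This section states the results and sketches their proofs. Complete proofs are in Appendix A.

### 3.1 Setups

**Inputs:** Fix $\alpha\ge\sqrt d$. Let $\mathcal X$ be the set of finite sequences with $\|X\|\le\alpha$, and let $\mathcal X_T$ contain those of length at most $T$.

**Targets:** A target has $S=[I;-I]$ and $U=[W_+,W_-]$, so its fully-connected layer is $W_+y^++W_-y^-$. We list the entries of all the matrices $A_h,V_h,W_\pm$ in a vector $\theta\in\mathbb R^D$, where $D=2B(H+1)d^2$, and write $f_\theta$ for the network. We call $\theta$ *admissible* if these matrices all have norm at most $2$.

For $1\le r\le d$, let $\mathcal F_r$ be the class of targets with

$$
\operatorname{rank}A_h,\ \operatorname{rank}V_h\le r,\qquad \|A_h\|\le r^{-1/2},\qquad \|V_h\|,\ \|W_+\|\le1,\qquad W_-=-W_+ .
$$

By the singular value decomposition, this is exactly the target class in the main text of Otsuka et al., with key and value dimension $r$.

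**Sources:** In the source of width $n$, each $A_h$ and each $V_h$ is the product of a $d\times n$ matrix and an $n\times d$ matrix. The matrices $U$ and $S$ have sizes $d\times n$ and $n\times d$. All weights are independent and uniform on $[-1,1]$. This is the source of Otsuka et al. after their query and key scale is absorbed into the factor $1/\sqrt n$.

A *pruning* $f_{\mathrm S}$ sets any subset of the weights to zero. There are $P\le6BHdn$ weights, and every pruning is $dn$-bounded.

### 3.2 SLTs for Arbitrary Targets

Let $0<\epsilon\le1/4$ and put

$$
\Lambda=B^2\log(2H)+B\log\alpha+\log(1/\epsilon).
$$

**Theorem 3.**

*(i) If $n\ge Cd\Lambda$, then with probability at least $1-\epsilon$, every admissible $\theta$ has a pruning with $\sup_{X\in\mathcal X}\|f_{\mathrm S}(X)-f_\theta(X)\|\le\epsilon$.*

*(ii) Let $d\ge16$ and $B\ge80$. If $n\le cr\Lambda$, there is a target $f\in\mathcal F_r$ such that, with probability at least $1-2^{-B}$, every pruning has $\sup_{X\in\mathcal X_2}\|f_{\mathrm S}(X)-f(X)\|>\epsilon$. The same holds for any random network, of any architecture, with at most $cBHrd\Lambda$ prunable weights.*

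For $r=d$, the optimal width is therefore $\Theta(d\Lambda)$. Part (i) is the argument of Otsuka et al. with a factor $\sqrt d$ removed from the growth of each block. The main content is part (ii).

A large Lipschitz constant does not imply part (ii). The source need not copy the target's weights, and it could spend all its masks on a single sensitive quantity. We need a target with $\Omega(BHrd)$ independent sensitive quantities. Put

$$
b=\lfloor B/4\rfloor,\qquad R_{\min}=15bH\alpha,\qquad R_{\max}=\tfrac\alpha2(2H)^{b/2}.
$$

For $B\ge80$ we have $2^{b/2-1}\ge15b$, and hence $R_{\min}\le R_{\max}$.

**Lemma 4.** *Let $d\ge16$, $B\ge80$ and $R\in[R_{\min},R_{\max}]$. There exist*

- *an index set $\mathcal I$ of size $N$, with $BHrd/320\le N\le BHrd/16$;*
- *for each $\iota\in\mathcal I$, an output coordinate $[\cdot]_\iota$ and an input $X_\iota(\tau)\in\mathcal X_2$ that is affine in $\tau\in[-1,1]$;*
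- *an odd function $F$ with $F(z)\ge\min\{R^bz,R/2\}$ for $z\ge0$,*

*such that, for every $\xi\in[0,1/d]^{\mathcal I}$, some $f^\xi\in\mathcal F_r$ satisfies*

$$
\big[f^\xi(X_\iota(\tau))\big]_\iota=F(\xi_\iota-\tau)\qquad\text{for all }\iota,\tau. \tag{1}
$$

*On these inputs, all states of $f^\xi$ have norm at most $BR$.*

**Proof Sketch of Theorem 3:** For (i), pruning rounds each merged weight to accuracy $e^{-cn/d}$, and the network magnifies this error by at most $e^{C\Lambda}$. For (ii), let each $\xi_\iota$ range over a grid of spacing $3\epsilon R_{\max}^{-b}$. Lemma 4 gives $e^{cN\Lambda}$ targets, no two of which share an $\epsilon$-approximation. The source has only $2^P$ prunings.

The proof also shows that the uniform $\epsilon$-entropy of $\mathcal F_d$ is $\Theta(BHd^2\Lambda)$. Thus any encoding of these transformers needs $\Omega(\Lambda)$ bits per weight.

The threshold $\tau$ has many digits, but the lower bound does not depend on having precise inputs. One attention head can assemble $\tau$ from a string of bits.

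**Proposition 5.** *Let $d\ge16$ and $B\ge80$. There are a vocabulary of $\mathrm{poly}(B,H,d)$ vectors of norm at most $\alpha$ and a length $T=\Theta(B^2\log(2H))$ with the following property. Theorem 3(ii) holds with $\epsilon=1/4$, with $B^2\log(2H)$ in place of $\Lambda$, and with the length-$T$ sequences over this vocabulary in place of $\mathcal X_2$.*

Appendix A.4 also gives versions for relative error and for causal attention.

### 3.3 SLTs for Smoothed Targets

The targets above are finely tuned. To describe targets that are not, we use smoothed analysis (Spielman and Teng 2004) with a bounded-density model in the style of Beier and Vöcking (2006).

For $0<\rho\le1$, a random admissible vector $\theta$ is *$\rho$-smoothed* if each coordinate has conditional density at most $1/\rho$ given the others. For example, take any target in $\mathcal F_r$ and add independent uniform noise on $[-\rho/2,\rho/2]$ to each coordinate, with $\rho\le1/d$. The noise acts on the merged matrices, and on $W_+$ and $W_-$ separately. The network to be approximated is the noisy one.

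**Theorem 6.** *Let $\theta$ be $\rho$-smoothed and independent of the source, and let $\mu$ be any fixed distribution on $\mathcal X_T$. If*

$$
n\ge Cd\Big(B\log(BHTd)+\log\frac{\alpha}{\rho\epsilon}\Big),
$$

*then with probability at least $1-\epsilon$ over the target and the source, there is a pruning with*

$$
\mathbb E_{X\sim\mu}\|f_{\mathrm S}(X)-f_\theta(X)\|\le\epsilon .
$$

*The pruning is chosen without knowledge of $\mu$.*

Noise as small as $2^{-B}$ is enough for nearly linear width. The proof rests on the following lemma.

**Lemma 7.** *Let $K\ge2$, $0<\zeta\le1/2$, and let $I$ be a compact interval. For $t\in I$, let $f_t$ be a $K$-bounded network whose fully-connected layers have width $n_0$, and let $X_t\in\mathcal X_T$ have a fixed length and attention mask. Suppose that all entries of $A_h,V_h,U,S$ and $X_t$ are affine in $t$. Then each coordinate of $f_t(X_t)$ is within $\zeta$, on all of $I$, of a rational function of $t$ that has no pole in $I$ and has degree at most*

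$$
\Delta=\big(BHTKdn_0\log(2\alpha/\zeta)\big)^{CB}.
$$

The point is that the exponent is linear in $B$. The usual count for piecewise polynomial approximations would not give this. It multiplies the number of pieces by the current degree at every block, which again produces an exponent $B^2$. We use a single rational function instead, as Telgarsky (2017) did for ReLU networks.

**Proof Sketch of Theorem 6:** Round the weights one at a time. By Lemma 7, each output is close to a function of the current weight whose total variation is $e^{\tilde O(B)}$. Since that weight has density at most $1/\rho$, moving it by $\eta$ changes the output by about $\eta e^{\tilde O(B)}/\rho$ in expectation. We sum over the weights and average over $\mu$.

### 3.4 Lower Bounds for the Mean Error

The next theorem shows that both the linear term and the noise in Theorem 6 are needed. Put $Q=BH\alpha$.

**Theorem 8.** *There is a universal constant $C_0\ge40$ such that the following holds whenever $d\ge16$ and $B\ge2C_0\log Q$.*

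*(i) If $n\le cdB$, there are a $Q^{-5}$-smoothed target and a distribution on $\mathcal X_2$ such that, with probability at least $1-2^{-B}$, every pruning has mean error greater than $1$.*

*(ii) Let $C_0B\log Q\le\Gamma\le B^2\log(2H)$ and $n\le cr\Gamma$. There are a target $f_\theta\in\mathcal F_r$ and a set of at most $BHrd$ inputs in $\mathcal X_2$ with the following property. With probability at least $1-2^{-B}$, every pruning has mean error greater than $1/20$ on this set against every $f_{\theta'}$ with $\|\theta'-\theta\|_\infty\le e^{-\Gamma}$.*

Taking $\Gamma=B^2\log(2H)$ and $\theta'=\theta$ shows that quadratic width can be necessary just to fit a dataset with fewer examples than the target has weights.

Under the hypotheses of Theorem 8, consider two-token inputs, mean error $1/20$ and any $\rho\le Q^{-5}$. Theorems 3, 6 and 8 show that the optimal width for $\rho$-smoothed targets is

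$$
d\cdot\min\{B+\log(1/\rho),\ B^2\}
$$

up to a factor $O(\log Q)$. When $\log(1/\rho)\ge C_0B\log Q$, it is $\Theta(d\min\{\log(1/\rho),B^2\log(2H)\})$.

**Proof Sketch of Theorem 8:** For (i), we use the noise itself as stored information and magnify it by $2^B$. For (ii), the dataset places one threshold just below and one just above each $\xi_\iota$. Lemma 7, applied now to the source, shows that a given pruning can separate few such pairs.

## 4 Related Work

**Strong Lottery Tickets:** Malach et al. (2020), Orseau et al. (2020) and Pensia et al. (2020) established the theory for fully-connected networks. Recent work treats neuron pruning (Ferré et al. 2026) and quantization (Kumar and Natale 2026). The closest work is Otsuka et al. (2025), whose model and merging of projections we use. Comparing the number of masks with a packing of the targets is due to Pensia et al., who packed linear maps. We are not aware of an earlier depth lower bound, or of a smoothed bound, for the SLTH in transformers.

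**Sensitivity and Capacity of Transformers:** Kim et al. (2021) observed that attention has a large derivative at a zero query surrounded by widely spread tokens. Our amplifier iterates this effect. Castin et al. (2024), Budzinskiy et al. (2025) and Emadi (2026) bound local Lipschitz constants of attention, and Lemma 10 below is an elementary estimate of that kind. Edelman et al. (2022) and Havrilla and Liao (2024) give upper bounds on covering numbers. Yang et al. (2026) and Dooley et al. (2026) study VC dimension, which counts label patterns on a fixed sample. It does not determine the precision that a particular target needs.

**Rational Approximation:** Lemma 7 combines the approximation of $|u|$ by Newman (1964) with that of $e^{-u}$ by Cody et al. (1969). Its use inside a network follows Telgarsky (2017). Counting oscillations along a line follows Telgarsky (2016).

## 5 Conclusion

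For transformers without normalization layers, the width needed for an SLT is quadratic in the depth in the worst case and nearly linear for smoothed targets. The worst case is a matter of information, so no other initialization or pruning method can avoid it.

Our results are asymptotic, and we report no experiments. Three questions remain open here. We do not know whether the logarithmic factor in Theorem 6, and in particular its dependence on $T$, is necessary. Theorem 6 does not cover noise that keeps the heads at low rank or keeps $W_-=-W_+$. Finally, the two parts of Theorem 3 differ by a factor $d/r$ for narrow target heads.

## A Proofs of Main Theorems

We first record two standard lemmas, on rounding and on error propagation. We then treat arbitrary targets, smoothed targets, and the lower bounds for the mean error.

### A.1 Weight Approximation

The following is the construction of Pensia et al. and Otsuka et al. What we need from it is that each coordinate is rounded separately.

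**Lemma 9.** *Let $0<\eta\le1/2$ and $n\ge Cd\log(1/\eta)$. With probability at least $1-D\eta$, there are measurable maps $\pi_1,\dots,\pi_D:[-2,2]\to\mathbb R$, depending only on the source, with the following properties. Each satisfies $|\pi_j(t)-t|\le\eta$. For every $\theta\in[-2,2]^D$, the network $f_{\pi(\theta)}$, where $\pi(\theta)=(\pi_j(\theta_j))_j$, is computed by a pruning.*

*Proof.* In each pair of factors, choose $d$ disjoint groups of $\lfloor n/d\rfloor$ inner indices. Prune the $n\times d$ factor so that a row $k$ in group $l$ keeps only its entry $v_k$ in column $l$. Prune the unused rows entirely.

Entry $(l',l)$ of $A_h$ or $V_h$ can now be any subset sum of the numbers $u_{l'k}v_k$, where $k$ runs over group $l$ and $u_{l'k}$ is an entry of the other factor. Distinct entries use disjoint mask bits.

In the fully-connected layer, $(v_ky_l)^+=v_k^+y_l^++v_k^-y_l^-$. So entry $(l',l)$ of $W_\pm$ can be any subset sum of the numbers $u_{l'k}v_k^\pm$. The two signs use disjoint mask bits as well.

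Apply Lemma 2 to each of the $D$ entries, and let $\pi_j(t)$ be the nearest available subset sum, with ties broken downward. ∎

### A.2 Error Propagation

**Lemma 10.** *Let $f$ be $K$-bounded with $K\ge2$. Let $\beta\ge1$ and $L=8HK^4\beta^2$.*

*(a) Each block multiplies $\|X\|$ by at most $4HK^3$ and is $L$-Lipschitz on $\{\|X\|\le\beta\}$.*

*(b) Suppose that all states of $f$ on input $X$ have norm at most $\beta-1$. Let $\hat f$ be a composition of $B$ maps, each within $\nu$ of the corresponding block on the ball of radius $\beta$. If $\nu L^B\le1$, then all states of $\hat f$ on $X$ stay in that ball, and $\|\hat f(X)-f(X)\|\le\nu L^B$.*

*(c) If $f_\theta$ and $f_{\theta'}$ are $K$-bounded and $\|\theta-\theta'\|_\infty\le\eta$, then their blocks differ by at most $12dHK^3\beta^3\eta$ on that ball.*

*Proof.* The derivative of the softmax in direction $v$ has entries $p_k(v_k-\sum_lp_lv_l)$. By Cauchy–Schwarz, its $\ell_1$ norm is at most $\|v\|_\infty$. So the softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

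(a) We have $\|y_i\|\le2HK\|X\|$. The map $y\mapsto y+U(Sy)^+$ is $2K^2$-Lipschitz and fixes $0$. This gives the growth bound. If $X$ moves by $\delta$ within the ball, each logit moves by at most $2K\beta\delta$. Each average $\sum_kp^h_{ik}x_k$ then moves by at most $\delta+2K\beta^2\delta$, so $y_i$ moves by at most $4HK^2\beta^2\delta$.

(b) As long as the states stay in the ball, the errors satisfy $e_t\le Le_{t-1}+\nu$ with $e_0=0$. By induction, $e_t\le\nu(L^t-1)/(L-1)\le\nu L^B\le1$, and the states do stay in the ball.

(c) Each matrix changes by at most $\eta'=2d\eta$ in norm. So $y_i$ moves by at most $H(\beta+K\beta^3)\eta'\le2HK\beta^3\eta'$. The output moves by at most $2K^2\cdot2HK\beta^3\eta'+\eta'K\cdot2HK\beta\le6HK^3\beta^3\eta'$. ∎

### A.3 Storing and Amplifying Thresholds

*Proof of Lemma 4.* Put

$$
a=r^{-1/2},\qquad J=bH,\qquad m=\lfloor d/4\rfloor,\qquad s=\min\{r,m\},\qquad \mathcal I=[J]\times[s]\times[m].
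$$

The bounds on $N$ follow from $B/5\le b\le B/4$, $d/8\le m\le d/4$ and $r/8\le s\le r$.

Split a token into registers $(g,z,u,t,o)\in\mathbb R^s\times\mathbb R^s\times\mathbb R^m\times\mathbb R\times\mathbb R$. At least two coordinates are left over, and we set them to zero. For $\iota=(\ell,v,w)$, let $X_\iota(\tau)$ consist of

$$
x_1=\Big(\frac\alpha2e_v,\ 0,\ e_w,\ \frac{\alpha\ell}{4J},\ \frac\alpha4\Big),\qquad
x_2=\Big(-\frac\alpha2e_v,\ -\tau e_v,\ 0,\ 0,\ 0\Big).
$$

Both have norm at most $\alpha$, since $\alpha\ge4$. The output coordinate $[\cdot]_\iota$ is entry $v$ of the register $z$ of token 2. All matrices not specified below are zero.

**Step 1: Growth.** In the first $b$ blocks, every head has logits $a\langle g_i,g_k\rangle$. Its value matrix is $\lambda$ times the projection onto $g$, where $\lambda\in[0,1]$. If $g_1=-g_2=Ge_v$, a block preserves this form and replaces $G$ by

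$$
G\big(1+\lambda H\tanh(aG^2)\big).
$$

Here $aG^2\ge\alpha^2/(4\sqrt d)\ge1$. For $\lambda=1$, each block therefore multiplies $G$ by at least $1+H/2\ge\sqrt{2H}$, and the final value is at least $R_{\max}$. For $\lambda=0$, the final value is $\alpha/2$. By continuity, we can choose $\lambda$ so that it equals $R$.

From now on, blocks write only to $z$, and no key or value reads $z$. It is therefore enough to follow token 2.

**Step 2: Retrieval.** Number the heads of the next $b$ blocks $j=1,\dots,J$. Head $j$ has logits

$$
x_i^\top A_jx_k=-\frac{a}{\sqrt{2s}}\,\langle g_i,\mathbf 1\rangle\Big(t_k-\frac{j-1/2}{J}\,o_k\Big). \tag{2}
$$

The matrix $A_j$ has rank one and norm at most $a$. The value matrix maps $u$ to $z$ through a matrix $\Theta_j\in\mathbb R^{s\times m}$.

Token 2 gives itself logit $0$ and gives token 1 logit $\omega(\ell-j+1/2)$, where

$$
\omega=\frac{R\alpha}{4J\sqrt{2rs}}\ge\frac{15\alpha^2}{4\sqrt{2rs}}\ge5 .
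$$

The last inequality uses $rs\le d^2/4$. Let $\Sigma_{\ell j}=1/(1+e^{-\omega(\ell-j+1/2)})$ be the resulting attention weight on token 1. After these blocks, the output coordinate equals $\sum_j\Sigma_{\ell j}(\Theta_j)_{vw}-\tau$.

Let $\Sigma^0_{\ell j}=\mathbf 1[\ell\ge j]$. In the $\ell_\infty$ operator norm,

$$
\|(\Sigma^0)^{-1}\|_{\infty\to\infty}\le2,\qquad \|\Sigma-\Sigma^0\|_{\infty\to\infty}\le2\sum_{k\ge0}e^{-5(k+1/2)}\le\frac14 .
$$

Hence $\Sigma$ is invertible and $\|\Sigma^{-1}\|_{\infty\to\infty}\le4$. For each $(v,w)$, solve $\sum_j\Sigma_{\ell j}(\Theta_j)_{vw}=\xi_{(\ell,v,w)}$ for all $\ell$. The entries of $\Theta_j$ are at most $4/d$ in absolute value, so $\|\Theta_j\|\le4\sqrt{sm}/d\le1$. The output coordinate is now exactly $\xi_\iota-\tau$.

**Step 3: Amplification.** In each of the next $b$ blocks, one head has logits $a\langle z_i,g_k\rangle$, and its value matrix copies $g$ to $z$. Since $g_1=-g_2=Re_v$, the block applies

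$$
\Phi(y)=y+R\tanh(aRy)
$$

to the output coordinate. This function is odd and increasing. For $y\ge0$ we have $\tanh y\ge\frac12\min\{y,1\}$, and $aR\ge R/\alpha\ge2$. Hence $\Phi(y)\ge\min\{Ry,R/2\}$. By induction, the $b$-fold composition $F$ satisfies $F(y)\ge\min\{R^by,R/2\}$. This proves (1).

All matrices have rank at most $s\le r$ and satisfy the norm bounds of $\mathcal F_r$. In both tokens, $\|g\|\le R$, $\|(u,t,o)\|\le\alpha\le R$, and $\|z\|\le1+J+bR\le(b+1)R$. So all states have norm at most $(b+3)R\le BR$. ∎

### A.4 Optimal Width for Arbitrary Targets

*Proof of Theorem 3.* (i) Take $K=10$ and $\beta=\alpha(4HK^3)^B+1$, and let $L$ be as in Lemma 10. Put

$$
\eta=\frac{\epsilon}{12dHK^3\beta^3L^BD}.
$$

Since $d\le\alpha^2$, we have $\log(1/\eta)\le C\Lambda$. So the conclusion of Lemma 9 holds with probability at least $1-\epsilon$. For admissible $\theta$, both $f_\theta$ and $f_{\pi(\theta)}$ are $10$-bounded. Lemma 10 bounds their distance by $\epsilon$ on $\mathcal X$.

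(ii) Apply Lemma 4 with $R=R_{\max}$. Let $\Xi$ be the set of multiples of $3\epsilon R^{-b}$ in $[0,1/d]$, and let $q=|\Xi|$. Since $3d\le R^2$, we have $q\ge R^{b-2}/\epsilon$, and so $\log q\ge c\Lambda$.

Suppose that $\xi,\xi'\in\Xi^{\mathcal I}$ differ at $\iota$. On the input $X_\iota(\xi_\iota)$, equation (1) gives output $0$ for $f^\xi$ and an output of absolute value at least $3\epsilon$ for $f^{\xi'}$. So each function is within $\epsilon$ of at most one of these $q^N$ targets.

For every realization of a source with $P$ weights, at most $2^P$ of the targets therefore have an SLT. By averaging, some fixed target has one with probability at most $2^Pq^{-N}$. If $P\le cBHrd\Lambda$ with $c$ small, this is at most $q^{-N/2}\le2^{-B}$. The statement about $n$ follows from $P\le6BHdn$. ∎

**Relative error.** With grid spacing $R^{1-b}$, distinct targets differ by at least $R/2$ on an input where both outputs have norm at most $BR$. So part (ii), without the term $\log(1/\epsilon)$, also holds when the allowed error is $\|f(X)\|/(5B)$.

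**Causal attention.** Suppose that $2^b\ge30bH$. In Step 1, use no heads and let $W_+=-W_-$ be the projection onto $g$. This gives $R=2^{b-1}\alpha\ge R_{\min}$. Steps 2 and 3 use only the attention of token 2. So part (ii) holds for causal attention with $B^2$ in place of $B^2\log(2H)$.

*Proof of Proposition 5.* Let $R=R_{\max}$ and $\kappa=R/\alpha\ge512$. Let $T$ be the largest even integer not exceeding $(b-2)\log_2\kappa$. Then $T=\Theta(B^2\log(2H))$. Since $b-2\le2\log_2\kappa$, we also have $2T\le4\log_2^2\kappa\le\kappa$.

The input consists of $T/2$ copies of $x_1$ followed by $T/2$ copies of $x_2$, with $\tau=0$. In the two spare coordinates, token $k$ receives a position $\alpha k/(4T)$ and a bit $\chi_k\in\{0,1\}$. The squared norms are at most $7\alpha^2/16+2\le\alpha^2$, and at most $4NT$ distinct vectors occur.

Insert one block after Step 1, which is possible because $3b+1\le B$. It has one head, whose logit is $\lambda'as^{-1/2}\langle g_i,\mathbf 1\rangle$ times the position of token $k$. Since

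$$
\frac{R\alpha}{4T\sqrt{rs}}\ge\frac{\kappa}{2T}\ge1,
$$

some $\lambda'\in[0,1]$ makes the logits of the last token equal to $-k\log2$. The value matrix maps the bit $\chi$ to $-\chi\mathbf 1/d$ in the register $z$. The block therefore subtracts

$$
\tau=\frac{\sum_k2^{T-k}\chi_k}{d(2^T-1)}
$$

from every entry of the last token's register $z$.

The other heads ignore the spare coordinates, and the two kinds of token occur equally often. So (1) holds at the last token with this $\tau$. The possible values of $\tau$ form a grid $\Xi\subset[0,1/d]$ of $2^T$ points, with spacing at least $1/(\alpha^2\kappa^{b-2})\ge R^{-b}$. Any two targets indexed by $\Xi^{\mathcal I}$ thus differ by at least $1$ on some input. The counting argument above applies with $q=2^T$. ∎

### A.5 Rational Approximation of a Transformer

We use the theorem of Newman (1964): for $0<\delta\le1/2$, some rational function of degree at most $C\log^2(1/\delta)$ is within $\delta$ of $|u|$ on $[-1,1]$.

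*Proof of Lemma 7.* Let $\beta=\alpha(4HK^3)^B+1$, and let $L$ be as in Lemma 10. Put

$$
\nu=\zeta L^{-B},\qquad \delta=\frac{\nu}{7HK^3\beta T^2n_0},\qquad \lambda=\log\frac1\delta,\qquad Z=\lambda+3HK^2\beta^2 .
$$

**Step 1: Scalar Functions.** Rescaling and shifting Newman's function gives a rational $\psi$ of degree at most $C\log^2(Z/\delta)$ with

$$
0\le\psi(u)-u^+\le\delta^2\qquad(|u|\le Z).
$$

Let $M=\lceil2\log_2(1/\delta)\rceil$ and $\mathcal P(u)=\sum_{j=0}^Mu^j/j!$. For $u\ge0$,

$$
0\le\frac1{\mathcal P(u)}-e^{-u}=\frac{e^u-\mathcal P(u)}{e^u\,\mathcal P(u)}\le2^{-M}\le\delta^2 .
$$

Indeed, the coefficient of $u^j/j!$ in the numerator is $\mathbf 1[j>M]$. For $j>M$, its coefficient in the denominator is $\sum_{i\le M}\binom ji\ge2^M$.

Define $E(u)=e^\lambda/\mathcal P(\psi(\lambda-u))$. Since $e^{\min\{u,\lambda\}}=e^\lambda e^{-(\lambda-u)^+}$, we get

$$
E(u)>0,\qquad \big|E(u)-e^{\min\{u,\lambda\}}\big|\le2\delta\qquad(|u|\le2K\beta^2).
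$$

**Step 2: One Block.** On the ball of radius $\beta$, logits satisfy $|z_k|\le K\beta^2$. We replace each softmax weight $p_k$ by $\hat p_k$, where

$$
p_k=\frac1{1+\sum_{l\ne k}e^{z_l-z_k}},\qquad \hat p_k=\frac1{1+\sum_{l\ne k}E(z_l-z_k)} .
$$

Capping the exponents at $\lambda$ changes $p_k$ by at most $\delta$, because both values lie in $[0,\delta]$ whenever a cap is active. The function $1/(1+u)$ is $1$-Lipschitz for $u\ge0$. Hence $|\hat p_k-p_k|\le3T\delta$.

The new attention output therefore satisfies $\|\hat y_i-y_i\|\le3HK\beta T^2\delta\le1$. In particular, the entries of $S\hat y_i$ lie in $[-Z,Z]$. We also replace the ReLU by $\psi$. The total error of the block is at most

$$
2K^2\cdot3HK\beta T^2\delta+K\sqrt{n_0}\,\delta^2\le\nu .
$$

By Lemma 10(b), the modified network is within $\zeta$ of $f_t(X_t)$ for every $t\in I$. Its states stay in the ball, where every operation is continuous. So its coordinates are rational functions of $t$ with no pole in $I$.

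**Step 3: Degree.** Put $Y=BHTKdn_0\log(2\alpha/\zeta)$. We have

$$
\log(Z/\delta)\le C\big(B^2\log(HK)+B\log(2\alpha)+\log(Tn_0/\zeta)\big),
$$

so $\psi$ and $E$ have degree at most $Y^C$.

The degree is subadditive under sums and products, unchanged by reciprocals, and submultiplicative under composition. Each coordinate of a modified block is a formula of constant depth. It is built from sums of at most $Y^C$ terms, products of two factors, reciprocals, $\psi$ and $E$. The weights and the input have degree at most one. So each block multiplies the degree bound by at most $Y^C$, and the final degree is at most $Y^{CB}$. ∎

### A.6 SLT Existence for Smoothed Targets

*Proof of Theorem 6.* Take $K=10$, $\beta=\alpha(4HK^3)^B+1$ and $\zeta=\epsilon^2/(8DTd)$. Let $\Delta$ be the bound of Lemma 7 with $n_0=2d$, and put $\eta=\zeta\rho/(4\beta\Delta)$. Applying $B\log u\le B\log B+u$ to $u=\log(2\alpha/\zeta)$ gives

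$$
\log(1/\eta)\le C\Big(B\log(BHTd)+\log\frac\alpha{\rho\epsilon}\Big).
$$

So the conclusion of Lemma 9 holds with probability at least $1-D\eta\ge1-\epsilon/2$. Fix such a source and its maps $\pi_j$.

Fix an input $X$, an output coordinate and an index $j$. Condition on all coordinates of $\theta$ except $\theta_j$. For $t\in[-3,3]$, let $\phi(t)$ be the chosen output coordinate at the parameters

$$
\big(\pi_1(\theta_1),\dots,\pi_{j-1}(\theta_{j-1}),\ t,\ \theta_{j+1},\dots,\theta_D\big).
$$

Every matrix of this network has norm at most $2\sqrt2+2d\eta+5\le10$. Let $\hat\phi$ be the rational function given by Lemma 7. Then $|\hat\phi|\le\beta$, and $[-3,3]$ splits into at most $2\Delta$ intervals on which $\hat\phi$ is monotone. Hence $\int_{-3}^3|\hat\phi'|\le4\beta\Delta$.

The conditional density of $\theta_j$ is at most $1/\rho$ and is supported in $[-2,2]$. Therefore

$$
\mathbb E\big|\phi(\pi_j(\theta_j))-\phi(\theta_j)\big|
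\le2\zeta+\frac1\rho\int_{-2}^2\int_{t-\eta}^{t+\eta}|\hat\phi'(u)|\,du\,dt
\le2\zeta+\frac{8\eta\beta\Delta}\rho=4\zeta .
$$

These differences telescope over $j$. Summing over the $D$ indices and the at most $Td$ output coordinates gives

$$
\mathbb E_\theta\|f_{\pi(\theta)}(X)-f_\theta(X)\|\le4\zeta DTd=\epsilon^2/2\qquad\text{for every }X\in\mathcal X_T .
$$

Now average over $X\sim\mu$. By Markov's inequality, the mean error of the pruning $f_{\pi(\theta)}$ exceeds $\epsilon$ with probability at most $\epsilon/2$ over $\theta$. ∎

### A.7 Lower Bounds for the Mean Error

*Proof of Theorem 8(i).* Use the notation of Appendix A.3 with $r=d$. Put $\rho=Q^{-5}$ and $\gamma=BHd\rho$. Since $d\le\alpha^2$, $J\le BH/4$ and $B\ge80$,

$$
960\gamma J\alpha^2\le1,\qquad 48\gamma Jd\alpha\le1. \tag{3}
$$

Start from the target with $W_\pm=\pm I$ and $V_h=0$ in every block. Its first $B-b$ blocks have $A_h=0$, and its last $b$ blocks use the matrices $A_1,\dots,A_J$ of (2). Add independent uniform noise on $[-\rho/2,\rho/2]$ to every coordinate. The input distribution is uniform on the $N$ inputs $X_\iota(0)$.

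**Step 1: Rescaling.** Divide the state after $t$ blocks by $2^t$. The next block then acts as

$$
y_i=x_i+\sum_hV_h\sum_kp^h_{ik}x_k,\qquad x_i'=y_i+\mathcal E(y_i),
$$

with logits $4^tx_i^\top A_hx_k$. Here $\|V_h\|\le d\rho$, and $\mathcal E$ is $d\rho$-Lipschitz with $\mathcal E(0)=0$. Whatever the attention weights are, all rescaled states have norm at most $\alpha e^{2\gamma}\le2\alpha$. They also lie within $4\gamma\alpha$ of the input.

**Step 2: Saturation.** On the input itself and without noise, the two values of (2) for either query token differ by at least

$$
\frac{\alpha^2}{16J\sqrt{2ds}}\ge\frac1{12J}.
$$

The noise in $A_j$ and the drift of the states move each value by at most $20\gamma\alpha^2$. By (3), the gap keeps its sign and is at least $1/(24J)$. For $C_0$ large, the true logit gap is at least $4^{B-b}/(24J)\ge2^B$.

Replace the attention weights in the last $b$ blocks by the corresponding $0/1$ pattern, which does not depend on the noise. In head $j$, token 2 now attends to token $k(j)$, where $k(j)=1$ if $j\le\ell$ and $k(j)=2$ otherwise. Every composition of the resulting sublayers is $2$-Lipschitz. So the replacement changes the rescaled output by at most $8\gamma\alpha e^{-2^B}\le2^{-B}$.

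**Step 3: Recovering the Noise.** Let $\Theta\in[-\rho/2,\rho/2]^{\mathcal I}$ collect the entries of $V_1,\dots,V_J$ that map $u$ to $z$, and condition on all other noise. Let $\Psi_\iota(\Theta)$ be the output coordinate of the rescaled network with the fixed pattern, on input $X_\iota(0)$.

Take two values $\Theta,\Theta'$ and put $\delta=\|\Theta-\Theta'\|_\infty$. Then $\|V_j-V_j'\|\le d\delta$. The two runs agree before the last $b$ blocks, and afterwards their states differ by at most $4Jd\alpha\delta$.

Sum the residual updates of token 2 in both runs and subtract. The result is $\sum_j(V_j-V_j')x_{k(j)}$, evaluated at the input tokens, plus three error terms. The first comes from the drift of the states away from the input. The other two come from passing the difference between the runs through the matrices $V_j'$ and through the maps $\mathcal E$. Each has norm at most $4\gamma Jd\alpha\delta$. By (3),

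$$
\Big|\Psi_\iota(\Theta)-\Psi_\iota(\Theta')-\sum_{j\le\ell}(\Theta_j-\Theta_j')_{vw}\Big|\le\frac\delta4 .
$$

Some partial sum has absolute value at least $\delta/2$. Hence $\|\Psi(\Theta)-\Psi(\Theta')\|_\infty\ge\delta/4$.

**Step 4: Counting.** A pruning with mean error at most $1$ has error at most $N$ on each input. It therefore determines $\Psi(\Theta)$ to within $2N2^{-B}$. By Step 3, the values of $\Theta$ for which it succeeds form a set of $\ell_\infty$-diameter at most $16N2^{-B}$. For $C_0$ large, this set has probability at most

$$
(16N2^{-B}/\rho)^N\le2^{-BN/2}.
$$

If $n\le cdB$, then $P\le BN/4$. A union bound over the prunings leaves probability at most $2^{-BN/4}\le2^{-B}$. ∎

*Proof of Theorem 8(ii).* Let $R=e^{\Gamma/(14B)}$. Then $R\le(2H)^{B/14}\le R_{\max}$, and $R\ge Q^{C_0/14}\ge R_{\min}$ for $C_0$ large. Apply Lemma 4.

Let $\Xi$ be the set of multiples of $3R^{-b}$ in $[0,1/d]$. Its size satisfies $q\ge R^{b-2}\ge e^{\Gamma/70}$. For $\xi\in\Xi^{\mathcal I}$, the dataset consists of the $2N$ inputs $X_\iota(\xi_\iota\pm R^{-b})$. By (1), the output coordinate of $f^\xi$ is at least $1$ at the lower threshold and at most $-1$ at the upper one.

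**Step 1: Removing the Perturbation.** Use Lemma 10 with $K=10$ and $\beta=R^2\ge BR+1$. For $C_0$ large, we have $L\le R^5$ and $12dHK^3\beta^3\le R^7$. Moving the parameters by at most $e^{-\Gamma}$ therefore changes the outputs on the dataset by at most

$$
R^{5B+7}e^{-\Gamma}\le e^{-\Gamma/2}\le1/20 .
$$

It suffices to rule out mean error at most $1/10$ against $f^\xi$ itself.

**Step 2: One Pruning.** Fix a realization of the source and a pruning, and put $\phi_\iota(\tau)=[f_{\mathrm S}(X_\iota(\tau))]_\iota$. Say that $\tau\in\Xi$ is *separated at $\iota$* if

$$
\phi_\iota(\tau-R^{-b})\ge1/2\qquad\text{and}\qquad\phi_\iota(\tau+R^{-b})\le-1/2 .
$$

The pruning is $dn$-bounded, and $n\le dB^2\log(2H)$. By Lemma 7, $\phi_\iota$ is within $1/4$ of a rational function of degree at most $\Delta\le Q^{C_1B}$, where $C_1$ does not depend on $C_0$. Each separated value gives a sign change of this rational function, and these lie in disjoint intervals. So at most $\Delta$ values are separated at $\iota$. For $C_0\ge140C_1$, we have $\Delta\le q^{1/2}$.

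**Step 3: Counting.** If the mean error is at most $1/10$, then at most $2N/5$ inputs have error above $1/2$. So $\xi_\iota$ is separated at $\iota$ for at least $N/2$ indices. For uniformly random $\xi$, this happens with probability at most $2^N(\Delta/q)^{N/2}\le2^Nq^{-N/4}$.

By a union bound, some pruning succeeds with probability at most $2^{P+N}e^{-N\Gamma/280}$. This is at most $2^{-B}$ when $n\le cr\Gamma$ with $c$ small. The bound holds for every realization of the source. By averaging, some fixed $\xi$ satisfies it with the probability taken over the source alone. ∎
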